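\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-free Generalization Bounds for Finite-sum\\ Function Constrained Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

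\begin{abstract}
A convex program with a finite-sum objective and $N$ finite-sum constraints is often the sample average approximation of a program with expectation constraints. We determine how many samples make its exact solution $\epsilon$-feasible and $\epsilon$-optimal for the latter. Earlier bounds for general convex components grow with the dimension. For a $\mu$-strongly convex objective and bounded multipliers, we prove that all $N+1$ sample averages at the solution are within $O(\sqrt{\log(N/\delta)/n}+\log(N/\delta)/(\mu n))$ of their expectations with probability $1-\delta$, in every dimension. The solution is not uniformly stable at this scale, and the proof rests instead on an exponential inequality on the discrete cube. For a convex objective, the usual ridge regularization needs $\Theta(\kappa/\epsilon^2)$ samples at fixed $N$ and $\delta$, where $\kappa=1+\min\{\norm{\lambda^*}_1,1/\epsilon\}$ and $\lambda^*$ is the optimal multiplier. This is $\Theta(\epsilon^{-3})$ without a constraint qualification. Adding the same ridge term to the constraints lowers the requirement to $O(\epsilon^{-2}\log(N\log(2\kappa)/\delta))$, which is optimal among all estimators up to the iterated logarithm.
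\end{abstract}

\section{Introduction.}

We study the finite-sum function constrained problem
\begin{align}
 &\min_{x\in X}\ \hat f(x):=\tfrac1n\textstyle\sum_{j=1}^nF(x,\xi_j)\nonumber\\
 &\ \text{s.t. }\ \hat g(x):=\tfrac1n\textstyle\sum_{j=1}^nG(x,\xi_j)\le0,\label{eq:saa}
\end{align}
where $X\subset\R^d$ is compact and convex, $F(\cdot,\xi)$ is convex, and $G(\cdot,\xi)$ has $N\ge1$ convex coordinates. In Neyman--Pearson classification, fair learning and risk-constrained planning, $\xi_1,\dots,\xi_n$ are independent copies of a random variable $\xi$. Then \eqref{eq:saa} is the sample average approximation (SAA) of the problem that one wants to solve,
\begin{equation}\label{eq:pop}
 f^*:=\min_{x\in X}\ f(x):=\E F(x,\xi)\qquad\text{s.t. }\ g(x):=\E G(x,\xi)\le0 .
\end{equation}
We ask how large $n$ must be for the solution of \eqref{eq:saa} to be nearly feasible and nearly optimal for \eqref{eq:pop}.

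Stochastic approximation treats \eqref{eq:pop} directly. The methods of Yu et al.\ \cite{YNW} and Lan and Zhou \cite{LZ}, and the ConEx method of Boob et al.\ \cite{BDL}, have guarantees that do not involve $d$. Variance-reduced methods treat \eqref{eq:saa} instead; see Lin et al.\ \cite{LMY} and, for deterministic constraints, Lu and Xiao \cite{LX}. Our starting point is the recent paper of Gharehmohammadlou and Boob \cite{GB}, who propose such a method and compare it with ConEx. Their step sizes involve the optimal multiplier of \eqref{eq:saa}. Viewing the finite sum as an SAA, they argue informally that this multiplier does not grow with the sample size. For a finite-sum method to replace ConEx on \eqref{eq:pop}, one needs a bound on that multiplier and a guarantee that the finite-sum solution generalizes. Neither should depend on $d$.

The classical theory of SAA uses uniform convergence and requires $n$ to be proportional to $d$ \cite{SDR}. Wang and Ahmed \cite{WA} extended it to expectation constraints. Oliveira and Thompson \cite{OT} allowed heavier tails and localized the bounds, which still depend on the metric complexity of subsets of $X$. Better bounds are known for losses of linear predictors, as in Rigollet and Tong \cite{RT}. Guigues et al.\ \cite{GJN} obtained bounds for the optimal value that avoid the dimension, but these do not concern the solution. For general convex components, uniform convergence does require $\Omega(d)$ samples, as Feldman \cite{Fe} showed.

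When the feasible set is deterministic, stability removes the dimension. Building on Bousquet and Elisseeff \cite{BE}, Shalev-Shwartz et al.\ \cite{SSSS} showed that one sample moves the minimizer of a $\mu$-strongly convex empirical risk by $O(1/(\mu n))$. They deduced a bound of the same order on the expected excess risk. Feldman and Vondr\'ak \cite{FV} and Bousquet et al.\ \cite{BKZ} proved high-probability bounds for uniformly stable algorithms, with extra factors of $\log n$. Liu and Tong \cite{LT} developed entropy-free SAA bounds under the standard assumptions of stochastic programming. Zhang et al.\ \cite{ZHWZ} treated saddle-point problems that are strongly concave, or are regularized to be so.

These stability arguments do not give sharp bounds for \eqref{eq:saa}. Its Lagrangian is linear in the multiplier, and one sample can move its solution by $(\mu n)^{-1/2}$ (Remark \ref{rem:unstable}). Fixing the multiplier restores stability, but a union bound over a net of multipliers costs a factor $N$. Regularizing the multiplier changes the problem. To our knowledge, no dimension-free guarantee has been published for the exact solution of \eqref{eq:saa} with general convex components.

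Our main result, Theorem \ref{thm:main}, provides one. It holds with high probability, needs no smoothness, is logarithmic in $N$, and contains no factor $\log n$. It applies to \eqref{eq:saa} as written when the objective is strongly convex and Slater's condition holds. After a slight relaxation of the constraints, no constraint qualification is needed. The finite-sum multiplier then has norm at most $4(1+\norm{\lambda^*}_1)$ whenever \eqref{eq:pop} has a multiplier $\lambda^*$, which gives a precise form to the argument in \cite{GB}. For convex objectives, the placement of the ridge term matters. In the objective alone it costs a factor proportional to $\norm{\lambda^*}_1$, up to $1/\epsilon$, and we prove that this cost is unavoidable. In the objective and the constraints together it gives a nearly optimal estimator. Table \ref{tab} collects the results.

\begin{table}[htbp]
\centering
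\caption{Sample size for an $\epsilon$-solution with probability $1-\delta$. Here $\ell\asymp\log(N/\delta)$ and $\kappa=1+\min\{\norm{\lambda^*}_1,1/\epsilon\}$, and the other problem constants are of order one. The last lower bound holds for every estimator. The other two hold for the SAA of that row, already with $N=1$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Sufficient & Necessary\\ \hline
Uniform convergence \cite{SDR,WA} & $O((d\log\frac1\epsilon+\ell)/\epsilon^2)$ & \\ \hline
Strongly convex objective & $O(\ell/\epsilon^2+\kappa\ell/(\mu\epsilon))$ & $\Omega(\kappa/(\mu\epsilon))$\\ \hline
Convex, ridge in the objective & $O(\kappa\ell/\epsilon^2)$ & $\Omega(\kappa/\epsilon^2)$\\ \hline
Convex, ridge also in the constraints & $O((\ell+\log\log3\kappa)/\epsilon^2)$ & $\Omega(\ell/\epsilon^2)$\\ \hline
\end{tabular}
\end{table}

\paragraph{Outline.} Section \ref{sec:notation} fixes the assumptions. Sections \ref{sec:cube} and \ref{sec:saddle} prove the main theorem, and Section \ref{sec:convex} applies it to convex objectives. Strongly convex objectives are treated in Section \ref{sec:strong}. The lower bounds are in Section \ref{sec:lower}, and Section \ref{sec:end} lists what remains open.

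\subsection{Notation and preliminaries.}\label{sec:notation}

We write $\norm\cdot$ for the Euclidean norm, $[n]=\{1,\dots,n\}$ and $[t]_+=\max\{t,0\}$. The objective and the constraints use the same number of samples. Independent data for the two are covered by letting $\xi$ be a pair. We stack the functions as $H=(F,G)$, $h=(f,g)$ and $\hat h=(\hat f,\hat g)$, all with values in $\R^{N+1}$. We take $H(x,\cdot)$ to be integrable, and put
\[
 \err(x):=\norm{\hat h(x)-h(x)}_\infty,\qquad \Sigma(\xi):=\max_{x\in X}\norm{H(x,\xi)-h(x)}_\infty .
\]
Throughout, $M,D,\sigma$ are positive constants such that, for all $x,x'\in X$ and all $\xi$,
\begin{equation}\label{eq:standing}
 \norm{H(x,\xi)-H(x',\xi)}_\infty\le M\norm{x-x'},\qquad \norm{x-x'}\le D,\qquad \E\exp(\Sigma(\xi)^2/\sigma^2)\le e .
\end{equation}
The last condition holds, for example, if $\Sigma\le\sigma$. For a failure probability $\delta\in(0,1)$ we set
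\[
 \ell:=\ln\big(12(N+1)/\delta\big).
\]
The letter $C$ denotes the constant $4\cdot10^4$. We have not tried to optimize constants.

\section{Generalization of the finite-sum solution.}

We allow two standard modifications of \eqref{eq:saa}, a regularizer and a shift of the right-hand side. Let $\omega:X\to\R$ be continuous and convex, let $\tau\in\R$, and let $\theta\in\{0,1\}$. None of them depends on the sample. Consider
\begin{equation}\label{eq:reg}
 \min_{x\in X}\ \hat f(x)+\omega(x)\qquad\text{s.t. }\ \hat g_k(x)+\theta\omega(x)\le\tau,\quad k\in[N].
\end{equation}
This is again a problem of the form \eqref{eq:saa}. Its Lagrangian is
\[
 \Gamma(x,\lambda):=\hat f(x)+\omega(x)+\textstyle\sum_{k=1}^N\lambda_k\big(\hat g_k(x)+\theta\omega(x)-\tau\big).
\]

\begin{assumption}
Problem \eqref{eq:pop} is feasible.
\end{assumption}

By compactness, \eqref{eq:pop} has a solution $x^*$. A multiplier of \eqref{eq:pop} is a vector $\lambda^*\ge0$ such that $f(x)+\ip{\lambda^*}{g(x)}\ge f^*$ on $X$. Let $\Lambda$ be the least $\ell_1$-norm of a multiplier, with $\Lambda=\infty$ if there is none. For an accuracy $\epsilon>0$, put
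\[
 \kappa:=1+\min\{\Lambda,\,MD/\epsilon\}.
\]

\begin{definition}
A point $x\in X$ is an \emph{$\epsilon$-solution} if $f(x)\le f^*+\epsilon$ and $\max_kg_k(x)\le\epsilon$.
\end{definition}

\begin{definition}
Let $R,\alpha>0$. A nonempty compact convex set $P\subset\R^N_+$ is \emph{$(R,\alpha)$-admissible} if, for every $\lambda\in P$ and every sample, $1+\norm\lambda_1\le R$ and $\Gamma(\cdot,\lambda)$ is $\alpha$-strongly convex on $X$.
\end{definition}

For admissible $P$, the minimax theorem gives a saddle point $(\bar x,\bar\lambda)$ of $\Gamma$ on $X\times P$. By strong convexity,
\begin{equation}\label{eq:saddle}
 \Gamma(\bar x,\lambda)+\tfrac\alpha2\norm{x-\bar x}^2\le\Gamma(x,\bar\lambda)\qquad\text{for all }x\in X,\ \lambda\in P .
\end{equation}
The point $\bar x$ is the unique minimizer of $\max_{\lambda\in P}\Gamma(\cdot,\lambda)$, so it is a measurable function of the sample. We denote it by $x_P$. We first bound $\err(x_P)$, and then choose $P$ so that $x_P$ solves \eqref{eq:reg}.

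\subsection{An exponential inequality on the cube.}\label{sec:cube}

If $a$ is uniform on $\{-1,1\}^n$ and $w$ is a fixed vector, then $\E\exp(\ip aw-\norm w^2/2)\le1$. The next proposition allows $w$ to depend on all of $a$, under a one-sided condition.

\begin{proposition}\label{prop:cube}
Let $w:\{-1,1\}^n\to\R^n$. Suppose that for all $a,a'$, with $B=\{j:a_j\ne a'_j\}$,
\begin{equation}\label{eq:onesided}
 \sum_{j\in B}a_j\big(w_j(a)-w_j(a')\big)\le\frac{|B|^2}{24n}.
\end{equation}
Then $\E\exp\big(\ip a{w(a)}-\tfrac12\norm{w(a)}^2\big)\le2$ for uniformly distributed $a$.
\end{proposition}

\begin{proof}
Let $U_1,\dots,U_n$ be independent with distribution function $\Psi(t)=1/(1+e^{-2t})$. This law is symmetric, and its density satisfies $\Psi'=2\Psi(1-\Psi)\le2\Psi$. For each fixed $a$ define
\[
 s_j(a):=a_j\big(U_j+w_j(a)\big),\qquad Q_a:=\{s_j(a)>0\text{ for all }j\}.
\]
Since $\Psi(t)=e^t/(2\cosh t)$ and $\cosh t\le e^{t^2/2}$,
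\begin{equation}\label{eq:box}
 \Prob(Q_a)=\prod_{j=1}^n\Psi\big(a_jw_j(a)\big)\ge2^{-n}\exp\big(\ip a{w(a)}-\tfrac12\norm{w(a)}^2\big).
\end{equation}
It therefore suffices to prove $\sum_a\Prob(Q_a)\le2$. Define the smaller events
\[
 Q_a^\circ:=Q_a\cap\Big\{\sum_{j\in B}s_j(a)>\frac{|B|^2}{48n}\ \text{ for every nonempty }B\subset[n]\Big\}.
\]

These events are pairwise disjoint. Indeed, let $a\ne a'$ differ exactly on $B$. For $j\in B$ we have $s_j(a)+s_j(a')=a_j(w_j(a)-w_j(a'))$. On $Q_a^\circ\cap Q_{a'}^\circ$ the sum of these terms over $B$ would exceed $|B|^2/(24n)$, contrary to \eqref{eq:onesided}.

Next we show $\Prob(Q_a^\circ)\ge\Prob(Q_a)/2$. Given $Q_a$, the variables $s_j(a)$ are independent and positive. With $y=a_jw_j(a)$, the conditional density of $s_j(a)$ at $s>0$ is
\[
 \Psi'(y-s)/\Psi(y)\le2\Psi(y-s)/\Psi(y)\le2 .
\]
The simplex $\{s\in\R^b_+:\sum_js_j\le z\}$ has volume $z^b/b!$. We take a union bound over $B$ and use $\binom nb\le n^b/b!$, $b!\ge(b/e)^b$ and $e^2/24<1/3$. This gives
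\[
 \Prob(Q_a\setminus Q_a^\circ\mid Q_a)\le\sum_{b=1}^n\binom nb\frac1{b!}\Big(\frac{b^2}{24n}\Big)^b\le\sum_{b\ge1}\Big(\frac{e^2}{24}\Big)^b\le\frac12 .
\]
Hence $\sum_a\Prob(Q_a)\le2\sum_a\Prob(Q_a^\circ)\le2$.
\end{proof}

\begin{remark}
Proposition \ref{prop:cube} is a discrete relative of Ramer's change-of-variables formula for Gaussian measures \cite{Ra}. A similar change of variables underlies objective perturbation in differential privacy \cite{CMS}. We understand that the removal of the factor $\log n$ from the uniform-stability bound of \cite{BKZ} was announced in 2026, also by an argument on the cube, and we claim no priority for that case. What we need here is that \eqref{eq:onesided} is one-sided. It tolerates arbitrarily large jumps of $w$ in the favorable direction.
\end{remark}

\subsection{Generalization analysis for saddle points.}\label{sec:saddle}

Let $P$ be $(R,\alpha)$-admissible, and fix $2n$ data points $\xi_j^{+1},\xi_j^{-1}$, $j\in[n]$. A sign vector $a$ selects the sample $(\xi_j^{a_j})_{j\in[n]}$. Let $\Gamma_a$ be its Lagrangian, and choose a saddle point $(x(a),\lambda(a))$ of $\Gamma_a$ on $X\times P$. Define
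\[
 \Delta_j(x):=H(x,\xi_j^{+1})-H(x,\xi_j^{-1}),\qquad p(a):=\tfrac1R\big(1,\lambda(a)\big),\qquad q_j(a):=\ip{p(a)}{\Delta_j(x(a))}.
\]
Thus $\norm{p(a)}_1\le1$, and every coordinate of $\Delta_j$ is $2M$-Lipschitz. The next lemma shows that a large move of $x$ forces a large increase of $q$ in the direction of the change in $a$.

\begin{lemma}\label{lem:mono}
Let $a,a'$ differ exactly on $B$, and let $z=\norm{x(a)-x(a')}$. Then
\[
 \sum_{j\in B}a_j\big(q_j(a)-q_j(a')\big)\ge\frac{\alpha n}Rz^2-4M|B|z .
\]
\end{lemma}

\begin{proof}
Write $x,\lambda,p$ for the values at $a$, and $x',\lambda',p'$ for those at $a'$. By \eqref{eq:saddle},
\[
 \Gamma_a(x,\lambda')+\tfrac\alpha2z^2\le\Gamma_a(x',\lambda),\qquad \Gamma_{a'}(x',\lambda)+\tfrac\alpha2z^2\le\Gamma_{a'}(x,\lambda').
\]
The terms with $\omega$ and $\tau$ cancel in $\Gamma_a-\Gamma_{a'}$. Adding the two inequalities gives
\[
 \alpha z^2\le(\Gamma_a-\Gamma_{a'})(x',\lambda)-(\Gamma_a-\Gamma_{a'})(x,\lambda')
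 =\frac Rn\sum_{j\in B}a_j\big(\ip p{\Delta_j(x')}-\ip{p'}{\Delta_j(x)}\big).
\]
Finally, $|\ip p{\Delta_j(x')}-q_j(a)|\le2Mz$ and $|\ip{p'}{\Delta_j(x)}-q_j(a')|\le2Mz$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $P$ be $(R,\alpha)$-admissible and let $0<t\le n$. With probability at least $1-4(N+1)e^{-t}$,
\begin{equation}\label{eq:main}
 \err(x_P)\le\max\Big\{9\sigma\sqrt{\frac tn},\ \frac{768RM^2t}{\alpha n}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Set
\[
 \eta:=\min\Big\{\frac1\sigma\sqrt{\frac t{18n}},\ \frac\alpha{384RM^2}\Big\}.
\]
We first keep the $2n$ data points fixed. Let $v$ be one of the $2(N+1)$ signed coordinate vectors of $\R^{N+1}$, and define
\[
 w_j(a):=\eta\big(2\ip v{\Delta_j(x(a))}-q_j(a)\big).
\]
The first term is the one we wish to control. The second is subtracted so that \eqref{eq:onesided} holds. Indeed, Lemma \ref{lem:mono} and maximization over $z$ give
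\[
 \sum_{j\in B}a_j\big(w_j(a)-w_j(a')\big)\le\eta\Big(8M|B|z-\frac{\alpha n}Rz^2\Big)\le\frac{16\eta RM^2|B|^2}{\alpha n}\le\frac{|B|^2}{24n}.
\]
Also $|w_j(a)|\le3\eta(\Sigma(\xi_j^{+1})+\Sigma(\xi_j^{-1}))$. Hence $\frac12\norm{w(a)}^2\le9\eta^2V$, where $V$ is the sum of $\Sigma^2$ over the $2n$ data points. Put $Z(a):=\frac1n\sum_ja_j\Delta_j(x(a))$. Proposition \ref{prop:cube} yields
\[
 \E_a\exp\big(\eta n\ip{2v-p(a)}{Z(a)}\big)\le2\exp(9\eta^2V).
\]
For every $a$, some $v$ has $\ip v{Z(a)}=\norm{Z(a)}_\infty$. For that $v$ we have $\ip{2v-p(a)}{Z(a)}\ge\norm{Z(a)}_\infty$, because $\norm{p(a)}_1\le1$. Summing over $v$, we obtain
\begin{equation}\label{eq:cond}
 \E_a\exp\big(\eta n\norm{Z(a)}_\infty\big)\le4(N+1)\exp(9\eta^2V).
\end{equation}
This inequality no longer involves the choice of multipliers.

Now let the $2n$ data points be independent copies of $\xi$, independent of $a$. Then $(\xi_j^{a_j})_j$ and $(\xi_j^{-a_j})_j$ are two independent samples. The point $x(a)$ is $x_P$ for the first sample, and $Z(a)$ is the difference of the two sample averages of $H$ at this point. So the conditional mean of $Z(a)$, given the first sample, is $\hat h(x_P)-h(x_P)$. Moreover $9\eta^2\sigma^2\le t/(2n)\le1$, so \eqref{eq:standing} and Jensen's inequality give $\E\exp(9\eta^2\Sigma^2)\le e^{t/(2n)}$. We take expectations in \eqref{eq:cond} and apply Jensen's inequality conditionally on the first sample:
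\[
 \E\exp\big(\eta n\,\err(x_P)\big)\le4(N+1)e^t .
\]
By Markov's inequality, $\err(x_P)\le2t/(\eta n)$ with probability at least $1-4(N+1)e^{-t}$. Since $2\sqrt{18}\le9$, this implies \eqref{eq:main}.
\end{proof}

We record two consequences. Applying the theorem with $X$ replaced by a single point, where $\alpha$ may be arbitrarily large, gives
\begin{equation}\label{eq:fixed}
 \Prob\big(\err(x)>9\sigma\sqrt{t/n}\big)\le4(N+1)e^{-t}\qquad\text{for each fixed }x\in X .
\end{equation}
Therefore each of the events $\{\err(x_P)>\epsilon/4\}$ and $\{\err(x^*)>\epsilon/4\}$ has probability at most $4(N+1)e^{-t}$ whenever
\begin{equation}\label{eq:size}
 n\ge t\max\Big\{1,\ \frac{1296\sigma^2}{\epsilon^2},\ \frac{3072RM^2}{\alpha\epsilon}\Big\}.
\end{equation}
For $t=\ell$ this probability bound is $\delta/3$.

\begin{remark}\label{rem:unstable}
Uniform stability would give a weaker result. Let $n$ be even, $4/n\le\mu\le1$ and $\xi\in\{-1,1\}$, and write $\bar\xi$ for the sample mean. Minimize $y+\frac\mu2(x^2+y^2)$ over $[0,1]^2$ subject to $\bar\xi-\sqrt{\mu/n}\,x-y\le0$. If $\bar\xi=0$, the solution is the origin. If one sample is changed so that $\bar\xi=2/n$, the multiplier is $\lambda=1+\mu/(n+\mu)\le2$ and $x=\lambda/\sqrt{\mu n}$. With $\mu\asymp\epsilon$, as is needed for convex objectives, this displacement falls below $\epsilon$ only when $n\gtrsim\epsilon^{-3}$.
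\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:main} works for any norm on $X$, provided that Lipschitz continuity and strong convexity refer to that norm. With $F=0$, $\theta=0$ and $P$ the simplex, the theorem also covers the minimizer of the regularized worst-group risk $\max_k\hat g_k+\omega$.
\end{remark}

\subsection{Sample complexity for the convex objective.}\label{sec:convex}

Let $P(\rho):=\{\lambda\ge0:\norm\lambda_1\le\rho\}$. The next two lemmas are deterministic. The first is the usual exact penalty argument.

\begin{lemma}\label{lem:penalty}
Let $P(\rho)$ be admissible, let $(\bar x,\bar\lambda)$ be a saddle point on $X\times P(\rho)$, and put $\nu:=\max_k[\hat g_k(\bar x)+\theta\omega(\bar x)-\tau]_+$. Then
\begin{equation}\label{eq:penalty}
 \hat f(\bar x)+\omega(\bar x)+\rho\nu\le\Gamma(x,\bar\lambda)\qquad\text{for all }x\in X .
\end{equation}
If $\norm{\bar\lambda}_1<\rho$, then $\nu=0$, the point $\bar x$ is the unique solution of \eqref{eq:reg}, and $\bar\lambda$ is a multiplier of \eqref{eq:reg}.
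\end{lemma}

\begin{proof}
The left side of \eqref{eq:penalty} equals $\max_{\lambda\in P(\rho)}\Gamma(\bar x,\lambda)=\Gamma(\bar x,\bar\lambda)$, which proves \eqref{eq:penalty}. If $\nu>0$, every maximizer has $\ell_1$-norm $\rho$. So $\norm{\bar\lambda}_1<\rho$ implies that $\bar x$ is feasible. Then \eqref{eq:penalty} shows that $\bar x$ is optimal and that $\bar\lambda$ is a multiplier. The objective $\Gamma(\cdot,0)$ is strongly convex, so the solution is unique.
\end{proof}

\begin{lemma}\label{lem:det}
Let $0\le\omega\le\epsilon/4$ on $X$, let $\tau=3\epsilon/4$, and let $P=P(5\kappa)$ be admissible. Suppose that $\err(x^*)\le\epsilon/4$ and $\err(x_P)\le\epsilon/4$. Then \eqref{eq:reg} has a unique solution, this solution is an $\epsilon$-solution, and \eqref{eq:reg} has a multiplier of $\ell_1$-norm at most $4\kappa$.
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{lem:penalty} with $\rho=5\kappa$, and put $s=\norm{\bar\lambda}_1$. For every $k$ we have $\hat g_k(x^*)+\theta\omega(x^*)-\tau\le-\epsilon/4$. Taking $x=x^*$ in \eqref{eq:penalty} gives
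\begin{equation}\label{eq:key}
 \hat f(\bar x)-\hat f(x^*)+5\kappa\nu+s\epsilon/4\le\epsilon/4 .
\end{equation}
Also, $g_k(\bar x)\le\hat g_k(\bar x)+\epsilon/4\le\epsilon+\nu$ for every $k$.

Suppose first that $\kappa=1+MD/\epsilon$. Since $\hat f(\bar x)-\hat f(x^*)\ge-MD$, inequality \eqref{eq:key} gives $s\le1+4MD/\epsilon\le4\kappa$. Otherwise $\kappa=1+\Lambda$. A multiplier of \eqref{eq:pop} with norm $\Lambda$ then gives $f(\bar x)\ge f^*-\Lambda(\epsilon+\nu)$, and hence
\[
 \hat f(\bar x)-\hat f(x^*)\ge-\epsilon/2-\Lambda(\epsilon+\nu).
\]
As $5\kappa\ge\Lambda$, inequality \eqref{eq:key} gives $s\le3+4\Lambda\le4\kappa$.

In both cases $s<5\kappa$. By Lemma \ref{lem:penalty}, $\nu=0$ and $\bar x$ is the unique solution, with multiplier $\bar\lambda$. Thus $\max_kg_k(\bar x)\le\epsilon$, and \eqref{eq:key} gives $f(\bar x)\le f^*+3\epsilon/4$.
\end{proof}

For the rest of this section, let $0<\epsilon\le MD$, fix $x_0\in X$, and choose
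\begin{equation}\label{eq:param}
 \omega(x)=\frac\epsilon{4D^2}\norm{x-x_0}^2,\qquad\tau=\frac{3\epsilon}4 .
\end{equation}
Then $0\le\omega\le\epsilon/4$, and $\omega$ is $\mu$-strongly convex with $\mu=\epsilon/(2D^2)$. These parameters do not involve $\Lambda$.

\subsubsection{Regularized objective.}

\begin{theorem}\label{thm:obj}
Let $\theta=0$, and let $\omega,\tau$ be given by \eqref{eq:param}. If
\[
 n\ge C\,\frac{\sigma^2+\kappa M^2D^2}{\epsilon^2}\,\ell,
\]
then the following holds with probability at least $1-\delta$. Problem \eqref{eq:reg} has a unique solution, this solution is an $\epsilon$-solution, and \eqref{eq:reg} has a multiplier of $\ell_1$-norm at most $4\kappa$.
\end{theorem}

\begin{proof}
The set $P(5\kappa)$ is $(6\kappa,\mu)$-admissible. The last entry in \eqref{eq:size} is then $36864\,\kappa M^2D^2/\epsilon^2$, so \eqref{eq:size} holds with $t=\ell$. The hypotheses of Lemma \ref{lem:det} therefore hold with probability at least $1-2\delta/3$.
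\end{proof}

\subsubsection{Regularized objective and constraints.}

When $\theta=1$, a large multiplier also makes the Lagrangian more strongly convex. Theorem \ref{thm:main} depends on $R$ and $\alpha$ only through $R/\alpha$, so the two effects cancel.

\begin{theorem}\label{thm:both}
Let $\theta=1$, let $\omega,\tau$ be given by \eqref{eq:param}, and put $J=\lceil\log_2(1+5\kappa)\rceil$. The conclusion of Theorem \ref{thm:obj} holds as soon as
\[
 n\ge C\,\frac{\sigma^2+M^2D^2}{\epsilon^2}\,(\ell+\ln J).
\]
\end{theorem}

\begin{proof}
The set $P=P(5\kappa)$ is admissible. It is the union of the sets
\[
 P_i:=\{\lambda\in P:2^i\le1+\norm\lambda_1\le2^{i+1}\},\qquad i=0,\dots,J-1 .
\]
These are nonempty and compact. They are convex because $\norm\cdot_1$ is linear on $\R^N_+$. Since $\Gamma(\cdot,\lambda)$ contains the term $(1+\norm\lambda_1)\omega$, the set $P_i$ is $(2^{i+1},2^i\mu)$-admissible. For each $P_i$ we have $R/\alpha=4D^2/\epsilon$, so \eqref{eq:size} holds with $t=\ell+\ln J$. By a union bound, with probability at least $1-2\delta/3$ we have $\err(x^*)\le\epsilon/4$ and $\err(x_{P_i})\le\epsilon/4$ for all $i$.

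Let $(x_P,\bar\lambda)$ be a saddle point on $X\times P$, and choose $i$ with $\bar\lambda\in P_i$. The same pair is a saddle point on $X\times P_i$, so $x_P=x_{P_i}$. Lemma \ref{lem:det} completes the proof.
\end{proof}

\begin{remark}
Apart from $\ln J$, no estimator has a better dependence on $\epsilon$, $N$ and $\delta$. This follows from a standard reduction. Let $N\ge2$, $\epsilon\le1/8$ and $\delta\le1/4$. Take $X$ to be the simplex in $\R^N$, $F=0$, and $G(x,\xi)=\xi-4\epsilon x$. The coordinates of $\xi$ are independent signs. One unknown coordinate $k$ has mean $4\epsilon$, and the others have mean zero. Every $\epsilon$-solution has $x_k\ge3/4$, so it identifies $k$. By Fano's inequality and the two-point testing bound \cite[Chapter 2]{Ts}, this takes $\Omega(\epsilon^{-2}\log(N/\delta))$ samples.
\end{remark}

\section{Strongly convex objective function.}\label{sec:strong}

In this section every $F(\cdot,\xi)$ is $\mu$-strongly convex on $X$, and $\omega=0$. Then $P(\rho)$ is $(1+\rho,\mu)$-admissible for every $\rho\ge0$.

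\subsection{Unmodified constraints.}

Under Slater's condition, Theorem \ref{thm:main} applies to \eqref{eq:saa} itself.

\begin{theorem}\label{thm:plain}
Suppose that $\max_kg_k(\tilde x)\le-\zeta<0$ for some $\tilde x\in X$. Put $R=1+3MD/\zeta$, and let $n\ge\ell\max\{1,324\sigma^2/\zeta^2\}$. With probability at least $1-\delta$, problem \eqref{eq:saa} has a unique solution $\hat x$, and
\[
 \max_kg_k(\hat x)\le\err(\hat x)\le\max\Big\{9\sigma\sqrt{\frac\ell n},\ \frac{768RM^2\ell}{\mu n}\Big\},\qquad
 f(\hat x)-f^*\le\err(\hat x)+9R\sigma\sqrt{\frac\ell n}.
\]
\end{theorem}

\begin{proof}
Take $\tau=0$ and $\rho=3MD/\zeta$, and let $(\bar x,\bar\lambda)$ be a saddle point on $X\times P(\rho)$. Apply Theorem \ref{thm:main} and \eqref{eq:fixed} with $t=\ell$. With probability at least $1-\delta$, the stated bound on $\err$ holds at $\bar x$, and both $\err(x^*)$ and $\err(\tilde x)$ are at most $9\sigma\sqrt{\ell/n}\le\zeta/2$.

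On this event, \eqref{eq:penalty} at $\tilde x$ gives $\hat f(\bar x)\le\hat f(\tilde x)-\norm{\bar\lambda}_1\zeta/2$. Hence $\norm{\bar\lambda}_1\le2MD/\zeta<\rho$, and $\hat x=\bar x$ by Lemma \ref{lem:penalty}. Feasibility gives $g_k(\hat x)\le\err(\hat x)$. Finally, \eqref{eq:penalty} at $x^*$ gives $\hat f(\hat x)\le f^*+R\,\err(x^*)$.
\end{proof}

\subsection{Relaxed constraints.}

Without Slater's condition, \eqref{eq:saa} can be infeasible with constant probability for every $n$. A shift of the right-hand side is enough to repair this.

\begin{theorem}\label{thm:strong}
Let $\omega=0$ and $\tau=3\epsilon/4$. The conclusion of Theorem \ref{thm:obj} holds as soon as
\[
 n\ge C\Big(1+\frac{\sigma^2}{\epsilon^2}+\frac{\kappa M^2}{\mu\epsilon}\Big)\ell .
\]
\end{theorem}

\begin{proof}
The set $P(5\kappa)$ is $(6\kappa,\mu)$-admissible, and \eqref{eq:size} holds with $t=\ell$. Apply Lemma \ref{lem:det}.
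\end{proof}

\begin{remark}\label{rem:gap}
These guarantees pass to the output of any finite-sum solver. Let $(\hat x,\hat\lambda)$ be a primal--dual solution of \eqref{eq:reg}, whose objective is $\mu$-strongly convex. The accuracy measure used in \cite{GB} is the gap $\Gamma(x,\hat\lambda)-\Gamma(\hat x,\lambda)$ at a pair $x\in X$, $\lambda\ge0$. It is at least $\frac\mu2\norm{x-\hat x}^2$. So if $\hat x$ is an $\epsilon$-solution and the gap is at most $\mu\epsilon^2/(2M^2)$, then $x$ is a $2\epsilon$-solution. Remark \ref{rem:gaplower} shows that this order of accuracy is needed.
\end{remark}

\section{Lower bounds.}\label{sec:lower}

We now show that the factor $\kappa$ in Theorems \ref{thm:obj} and \ref{thm:strong} is necessary. The main step is a convex loss whose empirical minimizer overfits even under a ridge term of order $1/n$. By \cite{SSSS}, this is the largest possible order. Maxima of linear functions that encode possible samples were used by Feldman \cite{Fe}. Losses with a unique overfitting minimizer appear in \cite{SSSS} and in Burla and Livni \cite{BL}. As far as we know, those examples do not tolerate a ridge term this large.

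\begin{lemma}\label{lem:vectors}
Let $4\le n<A$ be integers. In some Euclidean space there are unit vectors $u_S$ and vectors $v_{\xi,S}$, indexed by the $n$-element sets $S\subset[A]$ and by $\xi\in S$, such that
\begin{enumerate}
\item[(a)] $\norm{v_{\xi,S}}\le\pi n$;
\item[(b)] $\frac1n\sum_{\xi\in S}v_{\xi,S}=-u_S$;
\item[(c)] $\ip{v_{\xi,S}}{u_T}=-1$ whenever $\xi\in S\cap T$;
\item[(d)] $\ip{v_{\xi,S}}{u_T}=n/2-1$ whenever $S\setminus T=\{\xi\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All sums over $k$ run from $1$ to $n-1$. Put
\[
 K:=\sum_k\frac1{\sqrt{k(n-k)}},\qquad\beta_k:=\frac1{K\sqrt{k(n-k)}},\qquad c_k:=\sum_{i=k}^{n-1}\beta_i .
\]
Then $c_1=1$ and $c_n=0$, and by symmetry $\sum_kk\beta_k=n/2$. The function $(t(n-t))^{-1/2}$ is convex on $(0,n)$ and has integral $\pi$, so $K\le\pi$.

Take orthonormal vectors $e_I$ indexed by the subsets $I\subset[A]$. Let $E_k(S)$ be the sum of $e_I$ over the $k$-element subsets of $S$. For $\xi\in S$ write $E_k(S)=E_k^++E_k^-$, where $E_k^+$ collects the subsets that contain $\xi$. Define
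\[
 u_S:=\sum_k\Big(\beta_k\Big/\binom nk\Big)^{1/2}E_k(S),\qquad
 v_{\xi,S}:=\sum_k\Big(\beta_k\binom nk\Big)^{-1/2}\Big(\frac{n\,c_{k+1}}{n-k}E_k^--\frac{n\,c_k}kE_k^+\Big).
\]
Then $\norm{u_S}^2=\sum_k\beta_k=1$. The vector $E_k^+$ has $\frac kn\binom nk=\binom{n-1}{k-1}$ terms, and $E_k^-$ has $\frac{n-k}n\binom nk=\binom{n-1}k$ terms. Hence
\[
 \norm{v_{\xi,S}}^2=\sum_k\frac1{\beta_k}\Big(\frac{n\,c_{k+1}^2}{n-k}+\frac{n\,c_k^2}k\Big)\le\sum_k\frac{n^2}{\beta_kk(n-k)}=n^2K^2,
\]
which proves (a). The averages of $E_k^+$ and $E_k^-$ over $\xi\in S$ are $\frac knE_k(S)$ and $\frac{n-k}nE_k(S)$. Since $c_{k+1}-c_k=-\beta_k$, this proves (b).

For (c) and (d), let $j=|(S\cap T)\setminus\{\xi\}|$ and $r_k=\binom jk/\binom{n-1}k$. If $\xi\in T$, then $\ip{E_k^-}{E_k(T)}=\binom jk$ and $\ip{E_k^+}{E_k(T)}=\binom j{k-1}$. The inner product telescopes:
\[
 \ip{v_{\xi,S}}{u_T}=\sum_k(c_{k+1}r_k-c_kr_{k-1})=c_nr_{n-1}-c_1r_0=-1 .
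\]
If $S\setminus T=\{\xi\}$, the terms with $E_k^+$ vanish and $j=n-1$. The inner product is then $\sum_kc_{k+1}=\sum_k(k-1)\beta_k=n/2-1$.
\end{proof}

\begin{proposition}\label{prop:overfit}
For every $n\ge4$ there are a finitely supported $\xi$ and convex, positively homogeneous, $1$-Lipschitz functions $\Phi(\cdot,\xi)$ in dimension $O(n^3\log n)$ with the following property. Let $\phi$ be their mean, and let $\hat\phi$ be their average over $n$ samples. With probability at least $0.99$, for every $\mu\in[0,\frac1{4n}]$, every minimizer $\hat y$ of $\hat\phi(y)+\frac\mu2\norm y^2$ over the unit ball satisfies $\phi(\hat y)>1/20$.
\end{proposition}

\begin{proof}
Let $\xi$ be uniform on $[A]$ with $A=50n^2$, and take the vectors of Lemma \ref{lem:vectors}. We use the Johnson--Lindenstrauss lemma \cite{JL}: for a set $W$ of $m\ge2$ vectors and $\varsigma\in(0,1)$, some linear map $\Pi$ into dimension $O(\varsigma^{-2}\log m)$ satisfies $(1-\varsigma)\norm w^2\le\norm{\Pi w}^2\le\norm w^2$ on $W$. Apply it to the normalized vectors and their pairwise sums and differences, with $\varsigma=\eta_0/(\pi n)$ and $\eta_0=5\cdot10^{-5}$. The dimension is $O(n^3\log n)$. No $u_T$ or $v_{\xi,S}$ becomes longer. By polarization, each $\ip{v_{\xi,S}}{u_T}$ changes by at most $\eta_0$. Define
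\[
 \Phi(y,\xi):=\frac1{4n}\max_{S\ni\xi}\ip{\Pi v_{\xi,S}}y .
\]
This function is convex and positively homogeneous, and it is $1$-Lipschitz by (a).

With probability at least $1-\binom n2/A\ge0.99$, the samples are distinct. Let $T$ be the set that they form, and let $u=\Pi u_T$. Choosing $S=T$ in each maximum and using (b) gives the first of the following inequalities, and (c) gives the second:
\[
 4n\,\hat\phi(y)\ge-\ip uy\ \text{ for all }y,\qquad4n\,\hat\phi(u)\le-1+\eta_0 .
\]
Put $c=4n\mu\in[0,1]$. Comparing the minimizer $\hat y$ with the feasible point $u$ gives
\[
 -\ip u{\hat y}+\tfrac c2\norm{\hat y}^2\le-1+\eta_0+\tfrac c2 .
\]
We add $\frac{1-c}2\norm{\hat y}^2+\frac12\norm u^2\le1-\frac c2$ and obtain $\frac12\norm{\hat y-u}^2\le\eta_0$. Thus $\norm{\hat y-u}\le0.01$.

By (d), $4n\,\Phi(u,\xi)\ge n/2-1-\eta_0$ for $\xi\notin T$. By (c), $4n\,\Phi(u,\xi)\ge-1-\eta_0$ for $\xi\in T$. The set $T$ has probability $1/(50n)$, so $4n\,\phi(u)\ge n/2-1.02$. As $n\ge4$, we get $\phi(u)>0.061$, and hence $\phi(\hat y)>0.05$.
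\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1/160$, $\Lambda_0\ge1$, $n\ge4$ and $\theta=0$. Put $\gamma=\min\{\Lambda_0,1/(160\epsilon)\}$. Consider either of the following cases.
\begin{enumerate}
\item[(i)] $\omega(x)=\frac\mu2\norm x^2$ for an arbitrary $\mu\ge0$, and $n\le\gamma/(1280\epsilon^2)$.
\item[(ii)] $\omega=0$, $0<\mu\le1$, and $n\le\gamma/(320\mu\epsilon)$.
\end{enumerate}
There is an instance with $N=1$, $0\in X$, $M=D=3$, $\sigma=1$, $\Lambda\le\Lambda_0$ and $d=O(n^3\log n)$ that has the following properties. Its objective is deterministic, linear in case (i) and $\mu$-strongly convex in case (ii). With probability at least $0.99$, no solution of \eqref{eq:reg}, for any $\tau\in\R$, is an $\epsilon$-solution.
\end{theorem}

\begin{proof}
In case (i) with $\mu>4\epsilon$, take $X=[0,1]$, $f(x)=-2\epsilon x$ and $G\equiv-1$. If \eqref{eq:reg} is feasible, its solution is $2\epsilon/\mu<1/2$, whose objective error exceeds $\epsilon$.

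In all other cases we have $\mu\le1$ and $320\mu\epsilon n\le\gamma$. Let $r=40\epsilon$, so that $\gamma\ge1$ and $\gamma r\le1/4$. With $\Phi$ from Proposition \ref{prop:overfit} and $x=(y,t)$, take
\[
 X=\{\norm y\le r\}\times[-1,1],\qquad f(x)=t+\tfrac{\mu_0}2\norm x^2,\qquad G(x,\xi)=\Phi(y,\xi)-t/\gamma .
\]
Here $\mu_0=0$ in case (i) and $\mu_0=\mu$ in case (ii). Conditions \eqref{eq:standing} hold with the stated constants. In both cases the objective of \eqref{eq:reg} is $t+\frac\mu2\norm x^2$.

The origin is feasible for \eqref{eq:pop}, so $t^*\le f^*\le0$. Feasibility of $x^*=(y^*,t^*)$ gives $t^*\ge\gamma\phi(y^*)\ge-\gamma r\ge-1/4$. The point $(0,1)$ is strictly feasible, so a multiplier exists. Stationarity in $t$ shows that it equals $\gamma(1+\mu_0t^*)\le\gamma\le\Lambda_0$.

Assume the event of Proposition \ref{prop:overfit}. Suppose that $(\hat y,\hat t)$ solves \eqref{eq:reg} for some $\tau$ and is an $\epsilon$-solution. Then $\hat t\le\epsilon$ and $\phi(\hat y)-\hat t/\gamma\le\epsilon$. It follows that
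\begin{equation}\label{eq:contra}
 \phi(\hat y)\le2\epsilon\qquad\text{and}\qquad\hat t\ge-\gamma(r+\epsilon)\ge-1/2 .
\end{equation}
Thus $\hat t$ lies in the interior of $[-1,1]$, and $(\hat y,1)$ is strictly feasible for \eqref{eq:reg}. So \eqref{eq:reg} has a multiplier $\hat\lambda$, and stationarity in $t$ gives $\hat\lambda=\gamma(1+\mu\hat t)\ge\gamma/2$.

The point $\hat y$ minimizes $\hat\lambda\hat\phi(y)+\frac\mu2\norm y^2$ over $\norm y\le r$. By homogeneity, $\hat y/r$ minimizes $\hat\phi(y)+\frac{\mu r}{2\hat\lambda}\norm y^2$ over the unit ball. Since $\mu r/\hat\lambda\le80\mu\epsilon/\gamma\le1/(4n)$, Proposition \ref{prop:overfit} gives $\phi(\hat y)>r/20=2\epsilon$. This contradicts \eqref{eq:contra}.
\end{proof}

For fixed $N$ and $\delta<0.99$, Theorems \ref{thm:obj} and \ref{thm:lower} agree up to constant factors. In particular, with no bound on the multiplier, a ridge term in the objective alone has worst-case sample complexity $\Theta(\epsilon^{-3})$ under the best advance choice of its weight.

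\begin{remark}\label{rem:gaplower}
Proposition \ref{prop:overfit} also shows that the accuracy in Remark \ref{rem:gap} has the right order. Let $\epsilon\le1/20$, and minimize $\frac\mu2\norm y^2$ over the unit ball subject to $\hat\phi(y)\le0$. The origin with multiplier zero is a primal--dual solution. Let $\hat y$ minimize $\hat\phi$ over the ball. Then $y=20\epsilon\hat y$ satisfies the finite-sum constraint and has gap at most $200\mu\epsilon^2$. Yet $\phi(y)>\epsilon$ with probability at least $0.99$. Such an example exists for every $n\ge4$.
\end{remark}

\section{Conclusion.}\label{sec:end}

We proved that the exact solution of a strongly convex or regularized finite-sum constrained problem generalizes in every dimension, with logarithmic dependence on the number of constraints. The proof uses the monotone dependence of the multiplier on the data in place of uniform stability. For convex objectives, regularizing only the objective loses a factor $\kappa$ in the sample size. Regularizing the constraints as well removes this loss and keeps the finite-sum form.

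Three questions remain open. The instances of Theorem \ref{thm:lower} are nonsmooth and depend on $n$, so the sharp dependence on $\kappa$ for smooth components is not settled. We have shown that $\kappa$ and $\log(N/\delta)$ are each necessary in Theorem \ref{thm:obj}, but not that their product is. Finally, we do not know whether the term $\ln J$ in Theorem \ref{thm:both} can be removed.

\end{document}
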